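# Sharp Work Exponents for Single-Pass Depth-First Lipschitz Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The depth-first version of the Piyavskii–Shubert algorithm, due to Murray and Stephens, must choose which part of each interval to search first. The cost of these choices is determined. For a random univariate Lipschitz function whose chord slopes have uniformly bounded densities, Piyavskii–Shubert uses at most $\epsilon^{-1/2-o(1)}$ evaluations on average. The depth-first algorithm with random choices uses at most $\epsilon^{-\log_3 2-o(1)}$, where $\log_3 2=0.6309\ldots$. One such distribution is constructed on which no choosing rule has a smaller exponent. On it, the highest-first and lowest-first rules, with ties broken in a fixed direction, have the exponent 1 of grid search.

These results come from bounds in terms of the probability that two random points have nearly equal values. The depth-first bounds are sharp up to a factor $\epsilon^{-o(1)}$, and extend to any fixed look-ahead and to bisection in any fixed dimension. All lower bounds concern a single depth-first pass.

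## 1 Introduction

This paper studies how many evaluations are lost when a Lipschitz function is maximized depth-first. The function $f$ is a black box on $\Omega=[0,1]^d$ with a known Lipschitz constant, and we seek a value $y^*=f(x^*)$ with $y^*>\max f-\epsilon$. *Work* means the number of evaluations. Grid search does work of order $N=\epsilon^{-d}$.

The Piyavskii–Shubert algorithm [9, 11] is width-first, or best-first, and must store a long list of intervals. Murray and Stephens [8] gave a depth-first version which stores only $O(\log\frac1\epsilon)$ numbers. They were motivated by the expectation that a depth-first search often does no more work on average. They tested three *choosing rules* on random splines: search first the subinterval with the higher sampled value, the one with the lower, or a random one. The trials mildly favoured the highest rule, and the best rule at high accuracy was left undecided. The only work bound proved was that of grid search.

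A constant function attains that bound, so a finer statement must limit how flat $f$ can be.

**Definition 1.1** *The* tie probability *of $f$ is $p_f=\Pr(|f(U)-f(U')|\le\epsilon)$, where $U$ and $U'$ are independent and uniform on $\Omega$.*

For the algorithm of [8], and ignoring factors $\epsilon^{\pm o(1)}$, we show the following.

- Width-first search does work at most $Np_f^{1/2}$.
- Depth-first search with the random rule does expected work at most $Np_f^{\gamma}$, where $\gamma=\log_3\frac32=0.369\ldots$. No choosing rule guarantees less.
- Every deterministic rule does work $N$ on some function with $p_f=\epsilon$, which is the least possible order of $p_f$.

The lower bounds persist if the rule may make a fixed number of extra evaluations anywhere in the current interval, for instance by random sampling or local search. Searching the $2^j$ intervals $j$ levels down in a freely chosen order raises $\gamma$ to another explicit value, but never to $\frac12$.

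The work of width-first methods is well understood. It is bounded by a multiple of $\int(\max f-f+\epsilon)^{-d}$, and the bound is tight when the Lipschitz constant is overestimated; see Hansen, Jaumard and Lu [5], Bachoc, Cesari and Gerchinovitz [1], and Zhao [14]. Our width-first bound is a short consequence of this type of estimate. Searches which revisit nodes can use little memory and come within logarithmic factors of best-first work [3, 6]. For a single pass, the closest analysis we know is that of Zhang and Korf [13]. They found depth-first branch and bound to have the optimal exponential rate on trees with independent edge costs. Here no independence is assumed, and the rates differ.

That a random order limits the number of subproblems which must be solved in full is the idea of Chan's optimization technique [4]. The pattern of a random order matched by one hard distribution follows Saks and Wigderson's work on game trees [10]. The new steps are an interpolation between record probabilities and ties, and a family of Lipschitz functions on which it is tight.

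Section 2 describes the algorithm. The upper bounds are proved in section 3 and the lower bounds in section 4. Section 5 deduces the average-case results.

Throughout, $f$ has Lipschitz constant 1 in the maximum norm, and $0<\epsilon\le\frac12$. Positive constants $c,C$ depend only on $d$ and on the parameters $r,q$ below, and may change from line to line. We write $D=1+\log_2N$. The symbol $\Lambda$ denotes a factor $\exp(C\sqrt D\log D)=\epsilon^{-o(1)}$.

## 2 The Algorithm

The search takes place in a binary tree. Each node $v$ has a box $B_v$ of diameter $\Delta_v$, a sample point $x_v\in B_v$, and a bound $u_v\ge M_v=\max_{B_v}f$. The root has box $\Omega$, and the children of $v$ divide $B_v$ in two. We treat two schemes together.

*The saw-tooth scheme* has $d=1$, and begins by evaluating $f(0)$ and $f(1)$. The tooth over $B_v=[a,b]$ has position and height

$$x_v=\frac{a+b+f(b)-f(a)}2,\qquad P_v=f(a)+x_v-a.$$

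The children are $[a,x_v]$ and $[x_v,b]$. Both of their teeth have height

$$u_v=\frac{P_v+f(x_v)}2=\frac{f(a)+f(b)+2f(x_v)+b-a}4. \tag{1}$$

*The bisection scheme* has any $d$. Boxes are halved across the coordinates in rotation, $x_v$ is the centre of $B_v$, and $u_v=f(x_v)+\Delta_v/2$.

Let $y_v$ be the largest value of $f$ at the sample points of $v$ and its ancestors, including the points 0 and 1 in the saw-tooth scheme. Call $v$ *open* if $u_v\ge y_v+\epsilon$.

**Lemma 2.1** *In either scheme:*

*(i) An open node has depth at most $\log_2N$.*

*(ii) If $v$ is open and $M_v\le z\le u_v+\epsilon$, then $\int_{B_v}(z-f+\epsilon)^{-d}\ge4^{-d}$.*

*(iii) If $f$ has Lipschitz constant $\frac18$, then $u_v\ge M_v+\Delta_v/8$ for every $v$.*

**Proof:** In the bisection scheme, a node of depth $i$ has $u_v-y_v\le\Delta_v/2\le2^{-i/d}$, which gives (i). In (ii), $\epsilon\le\Delta_v/2$, so $z-f+\epsilon\le2\Delta_v$ on a box of volume at least $(\Delta_v/2)^d$. Part (iii) is immediate.

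In the saw-tooth scheme, let $w$ be the parent of $v$. Then $u_v=(u_w+f(x_v))/2$ and $y_v\ge(y_w+f(x_v))/2$. Hence $u_v-y_v\le(u_w-y_w)/2$, and the difference is at most $\frac14$ at the root. This gives (i).

For (ii), put $t=u_v-f(x_v)\ge\epsilon$. Since $2t=P_v-f(x_v)\le2(x_v-a)$, the interval $[x_v-t,x_v]$ lies in $B_v$. On it, $z-f+\epsilon\le4t$. For (iii), each value of $f$ in (1) is at least $M_v-\Delta_v/8$. ■

Fix a look-ahead $j\ge1$ and an integer $q\ge0$, and put $r=2^j$. A node is *main* if its depth is a multiple of $j$. Its *successors* are its $r$ descendants $j$ levels down.

**Algorithm 2.2 (Depth-first search)** *Keep in $y^*$ the largest value found so far. Evaluate $f$ at the sample point of the root and call* Search(root), *where* Search($v$) *is:*

1. If $u_v<y^*+\epsilon$, return.
2. *Expand* $v$: evaluate $f$ at the sample points of its descendants up to $j$ levels down, and at up to $q$ further points of $B_v$.
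3. Call Search on each successor of $v$, one after another.

**Remarks:**

1. A *choosing rule* selects the further points in step 2 and each next successor in step 3. It may use $\epsilon$, everything seen so far, and private random numbers. The *random rule* uses an independent, uniformly random order at each node.
2. The saw-tooth scheme with $r=2$ and $q=0$ is Algorithm 3.1 of [8]. Its reduced subintervals have length $2(u_v-y^*)$, and their midpoints are the sample points of the children.
3. Only open nodes are expanded, so the algorithm halts and its stack holds $O(D)$ numbers. By induction from the last calls upwards,

$$y^*>M_v-\epsilon\quad\text{once Search}(v)\text{ has returned.} \tag{2}$$

4. *Width-first search* instead keeps splitting a leaf of largest bound, until that bound is below $y^*+\epsilon$. In the saw-tooth scheme this is the Piyavskii–Shubert algorithm, with the two equal teeth of a node sampled consecutively.

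Let $\alpha$ and $\gamma$ be defined by

$$\sum_{i=1}^r\left(\frac ri\right)^{\alpha}=r^2,\qquad\gamma=1-\frac1\alpha. \tag{3}$$

The sum increases with $\alpha$. It is less than $r^2$ at $\alpha=1$ and greater at $\alpha=2$, so $0<\gamma<\frac12$. For $r=2$ we have $\alpha=\log_23$ and $1-\gamma=\log_32$. For $r=4$ and $r=8$, $\gamma$ is about $0.403$ and $0.427$.

## 3 The Random Choosing Rule

For a node $w$, let $W_w$ be the number of open nodes $v$ at or below $w$ with $u_v+\epsilon\ge M_w$. This bounds the number of expansions in $B_w$ once the maximum there is nearly known. The first lemma shows that these numbers cannot be large on many disjoint boxes.

**Lemma 3.1** *Summing over the nodes of any one depth,*

$$\sum_wW_w^2\le CD^3N^2p_f.$$

**Proof:** Put $A_w=\int_{B_w}(M_w-f+\epsilon)^{-d}$. Open nodes occupy at most $D$ depths, and boxes of equal depth have disjoint interiors. By Lemma 2.1(ii),

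$$W_w\le4^dDA_w. \tag{4}$$

For $x,x'\in B_w$ we have

$$(M_w-f(x)+\epsilon)(M_w-f(x')+\epsilon)\ge\epsilon\,(\epsilon+|f(x)-f(x')|).$$

Hence

$$\sum_wA_w^2\le N^2\,E\left[(1+|f(U)-f(U')|/\epsilon)^{-1}\right].$$

Let $\nu_i$ be the probability that $f(U)$ lies in the bin $[i\epsilon,(i+1)\epsilon)$. By Cauchy–Schwarz, $\sum_i\nu_i\nu_{i+h}\le\sum_i\nu_i^2\le p_f$ for every integer $h$. If the bins of $f(U)$ and $f(U')$ differ by $h$, then $|h|\le1+1/\epsilon$, and the quantity in square brackets is at most $1/\max(1,|h|)$. Summing over $h$,

$$\sum_wA_w^2\le CDN^2p_f. \tag{5}$$

With (4), this proves the lemma. ■

At most $2/\epsilon$ bins are used, so $p_f\ge\epsilon/2$. Additive constants can therefore be absorbed in the bounds below.

**Theorem 3.2** *In either scheme, and for every $f$:*

*(a) Width-first search does work at most $CD^{3/2}Np_f^{1/2}$.*

*(b) Algorithm 2.2 with the random rule does expected work at most $CD^{5/2}Np_f^{\gamma}$.*

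**Proof:** Every node split by width-first search is open and has $u_v\ge\max f$. So (a) is Lemma 3.1 at the root.

For (b), rank the successors of each main node $1,\ldots,r$ in decreasing order of their maxima, breaking ties arbitrarily. Let $\pi(w)$ be the product of the reciprocal ranks on the path from the root to the main node $w$.

Given a main node $v$, let $w$ be the highest main node on the path to $v$ with $M_w\le u_v$. Any main node $w'$ strictly above $w$ has $M_{w'}>u_v$, and so do its better-ranked siblings. If one of those siblings is searched before $w'$, then (2) prevents the expansion of $v$.

A node of rank $i$ precedes all its better-ranked siblings with probability $1/i$, and the orders are independent. Thus $v$ is expanded with probability at most $r\pi(w)$, where the factor $r$ allows for the rank of $w$ itself. If $v$ can be expanded at all, it is counted in $W_w$. The expected number of expansions is therefore at most

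$$r\sum_{w\text{ main}}\pi(w)W_w. \tag{6}$$

Now consider the main nodes of depth $ij$. By (3) and Lemma 2.1(i),

$$\sum_w\pi(w)^\alpha=r^{(2-\alpha)i},\qquad W_w\le2Nr^{-i}.$$

The exponent conjugate to $\alpha$ is $1/\gamma>2$, and $(2-\alpha)/\alpha=1-2\gamma$. Hölder's inequality gives

$$\sum_w\pi(w)W_w\le r^{(1-2\gamma)i}\,(2Nr^{-i})^{1-2\gamma}\Big(\sum_wW_w^2\Big)^{\gamma}.$$

The powers of $r$ cancel, and Lemma 3.1 bounds the right side by $CD^{3\gamma}Np_f^\gamma$. At most $D$ depths contribute to (6), and an expansion costs at most $2r+q$ evaluations. ■

The difference between (a) and (b) disappears if the search may start again, as in Korf's iterative deepening [7].

**Corollary 3.3** *Run Algorithm 2.2 with tolerances $2^i\epsilon,2^{i-1}\epsilon,\ldots,\epsilon$, where $\frac12\le2^i\epsilon<1$, keeping $y^*$ between runs. With any choosing rule, the total work is at most $CD^{5/2}Np_f^{1/2}$.*

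**Proof:** The run with tolerance $\epsilon'$ has $y^*\ge\max f-2\epsilon'$ throughout. Every node it expands therefore has $u_v+\epsilon'\ge\max f$. Apply (4) with tolerance $\epsilon'$. The integral only grows when $\epsilon'$ is replaced by $\epsilon$, so the run makes at most $4^dDA_{\rm root}$ expansions. There are at most $D$ runs, and (5) completes the proof. ■

## 4 Difficult Functions

We now show that Theorem 3.2(b) is sharp for a single pass. The functions consist of terraces on terraces, each too narrow to be noticed until the search has committed itself to it. Some of the last terraces are nearly flat. They are placed where the search is likely to reach them before it sees anything higher.

Let $m$ be a sufficiently large multiple of $d$. Put $n=r^m$, and let $k$ be the least power of $r^d$ with $k\ge m^3$. Let $Q=[\frac14,\frac14+r^{-2}]^d$.

The *block* of generation 0 is $\Omega$. For $1\le g\le m$, each block of generation $g-1$ is divided into $n$ equal cubes called *rooms*, and each room into $k$ equal cubes called *sites*. One site in each room is *occupied*. The copy of $Q$ in that site is a block of generation $g$. Blocks of generation $m$ are *final*. Blocks, rooms and sites are all main nodes of the bisection scheme. Put

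$$V_g=(nkr^{2d})^{-g},\qquad\delta_g=V_g/n^2,$$

so that $V_g$ is the volume of a block of generation $g$.

The main nodes from a block down to its rooms form a tree of height $m$. A *labelling* assigns the ranks $1,\ldots,r$ to the successors of each internal node of each such tree, and specifies the occupied sites. In a *random labelling*, all these choices are independent and uniform.

The ranks on the way from a block to a room form a word of length $m$. Number the rooms of the block $n,n-1,\ldots,1$ in the lexicographic order of these words. The ranks on the way from the root to a final block form a word $s\in\{1,\ldots,r\}^{m^2}$, and each such word occurs once. Write $\pi(s)=\prod_i1/s_i$.

We use two shapes on the unit cube, transferred to other cubes by scaling:

$$\chi(x)=2\min_i\min(x_i,1-x_i),\qquad\psi(x)=\min_i\min\Big(1,\;4x_i,\;\frac{1-x_i}{3/4-r^{-2}}\Big).$$

Both vanish on the boundary and have Lipschitz constant at most 4, and $\psi=1$ on $Q$. Their upper level sets are cubes. The distribution of the values of $\chi$, and that of $\psi$ off $Q$, therefore have density at most $d$.

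Choose a set $S$ of words and a height $0<\eta\le\delta_m/2$. Each block has a *base*, that of $\Omega$ being 0. In a block of generation $g-1$ and base $\beta$, define $G$ as follows.

- On an unoccupied site, $G=\beta+\delta_g\chi$.
- On the occupied site of room number $h$, $G=\beta+h\delta_g\psi$ outside the inner block. The inner block has base $\beta+h\delta_g$.

On a final block of base $\beta$, put $G=\beta+\eta\chi$ if its word is in $S$, and $G=\beta+\frac12\delta_m\chi$ otherwise.

Call a room *superior* to a final block $R$ if it is a room of a block containing $R$, and has a higher number than the room of that block which contains $R$.

**Lemma 4.1** *For every labelling, $G$ is nonnegative, vanishes on the boundary of $\Omega$, and has Lipschitz constant $4/n$. Moreover:*

*(i) If the final block $R$ has base $\beta$ and its word is in $S$, then every point with $G>\beta+\eta$ is interior to the occupied site of a room superior to $R$.*

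*(ii) With $\Phi=mkn^3+|S|V_m^2/\eta$, we have $\Pr(|G(U)-G(U')|\le t)\le C\Phi t$ for all $t>0$.*

**Proof:** The pieces fit together continuously. Those using $\delta_g$ have height at most $n\delta_g$, on cubes of side at least $V_g$. This gives the Lipschitz constant.

Since $(n+1)\delta_g\le\delta_{g-1}/2$, downward induction shows that $\beta\le G\le\beta+\delta_g/2$ on a block of generation $g$ and base $\beta$. It follows that distinct blocks of one generation have disjoint ranges.

For (i), take $x\notin R$. Let $I$ be the smallest block containing both $x$ and $R$, and let $I'$ be the next block on the way to $R$. Then $G$ is at most the base of $I'$ on the unoccupied sites of $I$, on its site boundaries, on the site of $I'$ outside $I'$, and on its lower-numbered rooms. That base is at most $\beta$. Only the places named in (i) remain.

For (ii), write the density of $G(U)$ as $\rho_0+\rho_1$, where $\rho_1$ comes from the final blocks with words in $S$. At any level, at most one block of generation $g-1$ contributes. Outside its inner blocks it contributes at most $dV_{g-1}/\delta_g\le Ckn^3$. A final block with word outside $S$ contributes at most $2dn^2$. Hence $\rho_0\le Cmkn^3$.

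By disjointness of ranges, $\int\rho_1^2\le d^2|S|V_m^2/\eta$. Thus $\int(\rho_0+\rho_1)^2\le C\Phi$. By Cauchy–Schwarz, this integral bounds the density of $G(U)-G(U')$. ■

The saw-tooth tree depends on the function. The next lemma moves the terraces into line with it.

**Lemma 4.2** *Let $d=1$, and let $H=O(m^2)$ be the depth of the final blocks. There is a piecewise linear $Z$, with $Z(0)=Z(1)=0$ and $|Z'|\le\frac14$, which has the following property. For $0<\theta\le1$, put $X_\theta(t)=t+\theta Z(t)$ and $F_\theta=\theta G\circ X_\theta^{-1}$. Then, down to depth $H$, the saw-tooth tree of $F_\theta$ is the image under $X_\theta$ of the bisection tree.*

**Proof:** For each dyadic interval $[a,b]$ of depth less than $H$, set

$$Z\Big(\frac{a+b}2\Big)=\frac{Z(a)+Z(b)+G(b)-G(a)}2. \tag{7}$$

Make $Z$ linear on the intervals of depth $H$. The chord slope of $Z$ changes by at most $4/n$ from an interval to either half, so $|Z'|\le4H/n\le\frac14$. By (7), $X_\theta(\frac{a+b}2)$ is the saw-tooth sample point of $[X_\theta(a),X_\theta(b)]$. ■

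Section 5 needs one further variant. For $\xi,\zeta\in[\frac1{200},\frac1{100}]$, put $a=(1+3\xi-\zeta)/4$ and $b=(1+\xi-\zeta)/2$, and let

$$f(x)=\begin{cases}-\xi(1-x/a),&0\le x\le a,\\[2pt](b-a)\,F_\theta\big(\frac{x-a}{b-a}\big),&a\le x\le b,\\[2pt]-\zeta\,\frac{x-b}{1-b},&b\le x\le1.\end{cases} \tag{8}$$

The sample point of $[0,1]$ is $b$, and that of $[0,b]$ is $a$. So $[a,b]$ is a node, and its subtree is a scaled copy of the tree of $F_\theta$.

A *realization* of $G$ means one of three things: $G$ itself in the bisection scheme, $F_1$ in the saw-tooth scheme, or (8) in the saw-tooth scheme with $r=2$. We keep the names block, room, site and base for their images. Every realization has Lipschitz constant at most $\frac18$ and satisfies Lemma 4.1(i). Its final blocks have volume and diameter at least $V_m/6\ge16\eta$.

Realizations also have the following *locality* property. Let $v$ be a main node containing a final block. The labels *below* $v$ are the ranks of nodes, and the occupied sites of rooms, strictly below $v$. The other labels determine the positions of the first generation of rooms strictly below $v$, and of their sites. They also determine $f$ outside the interiors of those sites, and what $f$ is on each such site if it is unoccupied.

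For $G$ this is clear. For $F_\theta$, note that $G$ has the same value at all site endpoints of a block, so by (7) the image of the block is cut into equal sites. Within a site, (7) determines $X_\theta$ outside the inner block without reference to the interior of that block.

Call an evaluation made in expanding $v$ *lucky* if it is interior to the occupied site of a room strictly below $v$.

**Lemma 4.3** *Run Algorithm 2.2 on a realization of $G$, with $\epsilon\le\eta$.*

*(a) Under a random labelling, every choosing rule does expected work at least $cV_m\eta^{-d}\sum_{s\in S}\pi(s)$.*

*(b) If no evaluation is lucky, and ranked successors are always searched in the order $r,\ldots,1$, then the work is at least $cV_m\eta^{-d}|S|$.*

**Proof:** Fix $s\in S$. Let $R$ be its final block, with base $\beta$, and let $v_0,\ldots,v_\ell=R$ be the main nodes from the root to $R$. Here $\ell\le2m^2$. Let $E_t$ be the event that:

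- Search($v_t$) is called;
- no lucky evaluation is made in expanding $v_0,\ldots,v_{t-1}$; and
- none of $v_1,\ldots,v_t$ is preceded by a better-ranked sibling.

By Lemma 4.1(i), a value above $\beta+\eta$ can be found only by a lucky evaluation at some $v_i$, or within the search of a better-ranked sibling of some $v_i$. Hence on $E_t$ we have $y^*\le\beta+\eta$ when Search($v_t$) begins. On $E_\ell$ this remains true until Search($R$) returns.

While $y^*\le\beta+\eta$, Lemma 2.1(iii) shows that every node called with $M_v\ge\beta$ and $\Delta_v\ge16\eta$ is expanded. So $E_t$ implies that $v_t$ is expanded. Also, on $E_\ell$, the calls which return at once divide $R$ into boxes of diameter less than $16\eta$. There are at least $cV_m\eta^{-d}$ of these, and each has its own sample evaluation. These evaluations are distinct for different $s$.

Under the hypotheses of (b), $E_t$ holds for every $t$ by induction. This proves (b).

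For (a) it remains to show that $\Pr(E_\ell)\ge\pi(s)/2$. Fix the rule's random numbers, and condition on the labels not below $v_t$. Simulate the algorithm up to the call of $v_t$, answering as if all sites in the first generation of rooms strictly below $v_t$ were unoccupied. By locality, the simulation does not depend on the labels below $v_t$.

The event $E_t$ holds exactly when the simulation meets its conditions and none of the simulated evaluations is interior to an occupied site of those rooms. Given $E_t$, the labels below $v_t$ are therefore still independent and uniform, except that some sites are excluded.

Put $q'=q+2r$. Up to the end of the expansion of $v_t$, at most $q'\ell$ evaluations are interior to $B_{v_t}$. So, until one succeeds, each evaluation in that expansion is lucky with conditional probability at most $1/(k-q'\ell)\le2/m^3$.

Suppose that none is lucky, and that the successors of $v_t$ are ranked. Their ranks are still uniform. The values seen in searching one successor depend on these ranks only through its own. Thus each successor chosen has a rank uniform among those not yet used, and the ranks are met in uniformly random order. If $v_{t+1}$ has rank $i$, it precedes its better-ranked siblings with probability $1/i$. Taking $i=1$ at unranked steps,

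$$\Pr(E_{t+1}\mid E_t)\ge\frac{1-2q'/m^3}{i}.$$

Multiplying gives $\Pr(E_\ell)\ge(1-4q'/m)\pi(s)\ge\pi(s)/2$. ■

**Theorem 4.4** *In either scheme, and for any fixed $r$ and $q$:*

*(a) For each $p\in[\epsilon,1]$ there is a random function $f$, always having $p_f\le\Lambda p$, on which every choosing rule does expected work at least $Np^\gamma/\Lambda$.*

*(b) For each deterministic choosing rule there is a function $f$ with $p_f\le\Lambda\epsilon$ on which its work is at least $N/\Lambda$.*

**Proof:** Take $\eta=\epsilon$, and use the realization $G$ or $F_1$. Since $X_1'\le\frac54$, Lemma 4.1(ii) gives $p_f\le C\Phi\epsilon$ in both cases. Write $A\approx B$ when $|\log(A/B)|\le Cm\log m$. Then $mkn^3\approx1$ and $V_m\approx\delta_m\approx r^{-m^2}$.

(a) By (3), the numbers $i^{-\alpha}r^{\alpha-2}$ form a probability distribution on $\{1,\ldots,r\}$. Let $\kappa<\ln r$ be the mean of $\ln i$ under it. A word with independent letters from this distribution equals $s$ with probability $\pi(s)^\alpha r^{(\alpha-2)m^2}$. Take

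$$S=\{s:\;|\ln\pi(s)+\kappa m^2|\le m\ln r\}.$$

By Chebyshev's inequality, $S$ has probability at least $\frac34$. With $T=e^{(\ln r-\kappa)m^2}$, it follows that $|S|\approx r^{2m^2}T^{-\alpha}$. Hence

$$|S|V_m^2\approx T^{-\alpha},\qquad V_m\sum_{s\in S}\pi(s)\approx T^{1-\alpha}=(T^{-\alpha})^\gamma. \tag{9}$$

Since $|S|\le r^{m^2}$, there is a constant $C_0$ such that $p_m=T^{-\alpha}e^{-C_0m\log m}$ is at most $\delta_m/2$. Let $m$ be the largest multiple of $d$ with $p\le p_m$. Then $\eta\le\delta_m/2$ as required, $p\approx T^{-\alpha}$, and $m\le C\sqrt D$. By (9), $\Phi\le\Lambda p/\epsilon$, and Lemma 4.3(a) gives the stated work.

If no sufficiently large $m$ qualifies, then $p$ is bounded below. In that case $f=0$ suffices, by Lemma 2.1(iii).

(b) Let $S$ contain all words, and let $m$ be the largest multiple of $d$ with $\epsilon\le\delta_m/2$. Again $f=0$ suffices if this is not large. Otherwise $\Phi\le\Lambda$ and $|S|V_m\ge1/\Lambda$.

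Build the labelling during the run. Give ranked successors the ranks $r,\ldots,1$ in the order in which they are called. Until a room is called, answer evaluations in it as if all its sites were unoccupied. When it is called, occupy a site whose interior has not been sampled. Such a site exists because $(q+2r)\cdot2m^2<k$. Complete any remaining labels in the same way.

By locality, the answers agree with the finished function. Lemma 4.3(b) now applies. ■

## 5 Average Work

We return to the algorithm of Murray and Stephens: the saw-tooth scheme with $r=2$. Rather than fix one distribution of functions, we allow all those satisfying a density bound, as in smoothed analysis [2, 12].

**Definition 5.1** *A random function $f$ on $[0,1]$ with Lipschitz constant 1 is* $\phi$-diffuse *if, for every $x<y$, the chord slope $(f(y)-f(x))/(y-x)$ has a density bounded by $\phi$.*

After scaling, any fixed Lipschitz function plus a random linear term is diffuse, provided the slope of that term is bounded and has bounded density. So are the random splines of [8]. For these, a chord slope is $\sum c_iY_i$, where the $Y_i$ are independent uniform values at the knots $t_i$. The interpolation reproduces linear functions, so $\sum c_it_i=1$. Some $|c_i|$ is therefore bounded below, which bounds the density.

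The difficult functions can also be made diffuse.

**Lemma 5.2** *Fix a labelling. Let $\xi,\zeta$ be uniform on $[\frac1{200},\frac1{100}]$ and $\theta$ uniform on $[\frac12,1]$, independently. Then the function (8) is $C\Phi$-diffuse.*

**Proof:** Fix $x<y$. At a point of $[a,b]$, the value of $f$ changes with $\xi$ or $\zeta$ at rate $O(1/n)$. There are five cases, of which the first four are as follows.

1. If $y\le a$, the slope is $\xi/a$. It increases with $\xi$ at rate at least 1.
2. If $x\ge b$, the slope is $-\zeta/(1-b)$. It decreases with $\zeta$ at rate at least 1.
3. If $x<a<y$, then $f(x)$ decreases with $\xi$ at rate $(1-\frac xa)+\frac xa\cdot\frac{3\xi}{4a}\ge c$. Meanwhile $f(y)$ is nondecreasing or changes at rate $O(1/n)$.
4. If $a\le x<b<y$, put $\lambda=\frac{y-b}{1-b}$. Then $f(y)$ decreases with $\zeta$ at rate $\lambda+(1-\lambda)\frac{\zeta}{2(1-b)}\ge c$. Meanwhile $f(x)$ changes at rate $O(1/n)$.

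With the other parameters fixed, each of these cases holds on an interval of the named parameter. On that interval the slope is monotone at rate at least $c$. Each case thus contributes at most $C$ to the density.

In the fifth case, $a\le x<y\le b$. Put $h=y-x$, and define $t,t'$ by

$$X_\theta(t)=\frac{x-a}{b-a},\qquad X_\theta(t')=\frac{y-a}{b-a}.$$

The pair $(a,b)$ has bounded density. The map from $(a,b)$ to the two right sides is injective, with Jacobian of modulus $h/(b-a)^3$. Hence, on this event, $(\theta,t,t')$ has density at most $C/h$, and $0<t'-t\le6h$.

Let $\sigma$ and $z$ be the chord slopes of $G$ and $Z$ over $[t,t']$, so that $|z|\le\frac14$. By Lemma 4.1(ii), $\sigma\ne0$ almost everywhere. The chord slope of $f$ is $\theta\sigma/(1+\theta z)$. This is monotone in $\theta$ at rate at least $|\sigma|/2$, and its modulus lies between $|\sigma|/3$ and $2|\sigma|$.

Only pairs $(t,t')$ with $|\tau|/2\le|\sigma|\le3|\tau|$ can therefore contribute to the density at $\tau\ne0$. Their contribution is at most

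$$\frac{C}{h|\tau|}\Pr\big(|G(U)-G(U')|\le18h|\tau|\big)\le C\Phi.\qquad■$$

**Theorem 5.3** *Consider the saw-tooth scheme with $r=2$.*

*(a) On every $\phi$-diffuse function, the expected work of the Piyavskii–Shubert algorithm is at most $C\phi^{1/2}D^2\epsilon^{-1/2}$. That of the depth-first algorithm with the random rule is at most $C\phi^{\gamma}D^3\epsilon^{-\log_32}$.*

*(b) There is one 1-diffuse random function on which, for all small $\epsilon$, every choosing rule does expected work at least $\epsilon^{-\log_32}/\Lambda$. On the same function, the highest and lowest rules, with $q=0$ and ties broken in a fixed direction, do expected work at least $\epsilon^{-1}/\Lambda$.*

**Proof:** (a) We have

$$E\,p_f\le\int_0^1\!\!\int_0^1\min\Big(1,\frac{2\phi\epsilon}{|x-y|}\Big)\,dx\,dy\le C\phi D\epsilon.$$

Apply Theorem 3.2 and Jensen's inequality, recalling that $1-\gamma=\log_32$.

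(b) For each large $i$, put $\eta=2^{-i}$. We form three random functions of type (8), with parameters distributed as in Lemma 5.2.

The first has an independent random labelling. Its $m$ and $S$ are those in the proof of Theorem 4.4(a), with $p$ and the tolerance both equal to $\eta$. By Lemma 4.3(a) and (9), every rule does expected work at least $\epsilon^{\gamma-1}/\Lambda$ on it when $\eta/2<\epsilon\le\eta$.

The other two have $m$ and $S$ as in the proof of Theorem 4.4(b), and occupy the leftmost site of each room. In one of them every ranked left child has rank 2, and in the other every ranked right child does.

With $q=0$, no evaluation is lucky, because a sample point is never interior to a proper descendant of its node. The sample points of two ranked siblings are site endpoints in the same block, so their values tie. The highest and lowest rules therefore always go in their fixed direction at such nodes. Lemma 4.3(b) applies to one of the two functions, and gives work at least $\epsilon^{-1}/\Lambda$ when $\eta/2<\epsilon\le\eta$.

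By Lemma 5.2, all three functions are $\phi_i$-diffuse, where $1\le\phi_i\le\Lambda$ for this range of $\epsilon$. Select each with probability $1/(10i^2\phi_i)$. With the remaining probability, select a linear function whose slope is uniform on $[-1,1]$. Every chord slope then has density at most $\frac12+\frac3{10}\sum_ii^{-2}<1$. For each small $\epsilon$, the functions with the matching $i$ are selected with probability at least $1/\Lambda$, which gives both bounds. ■

Theorem 5.3 compares guarantees over the whole class of diffuse functions. It is consistent with the highest rule doing better on a particular smooth family, such as the splines of [8].

## 6 Summary

Over diffuse univariate functions, the best exponent that a choosing rule can guarantee for the Murray–Stephens algorithm is exactly $\log_32$, and the random rule attains it. Piyavskii–Shubert guarantees $\frac12$. The highest and lowest rules, with ties broken in a fixed direction, guarantee no better exponent than grid search.

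In terms of the tie probability, equation (3) gives the sharp exponent for every fixed look-ahead, both for the saw-tooth scheme and for bisection in any fixed dimension. No fixed look-ahead matches the width-first bound, although restarting does. The lower bounds rely on the splitting points of these two schemes. The best exponent for a single pass which may choose its own splitting points remains open.
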